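# Exact Distribution of MAP Estimators with Piecewise Smooth Nonconvex Priors for Linear Signal Models of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—We find the exact distribution of maximum *a posteriori* (MAP) and penalized least-squares estimators for linear models whose system matrix has any rank. We assume that the measurements have a density, that the energy function is lower semicontinuous, and that a global minimizer exists almost surely. One formula gives the distribution on every manifold along which the system matrix has constant rank, provided that the manifold and the energy on it are smooth enough. The energy may be nonconvex or discontinuous, the minimizer may be nonunique, and the Hessian may be singular. If the system matrix annihilates $\nu$ directions of the manifold, then $C^2$ smoothness suffices for $\nu\le1$ and $C^{\nu,1}$ suffices for $\nu\ge2$. The latter cannot be weakened to $C^{\nu,\beta}$ for any $\beta<1$. We also prove the formula, with least-norm tie breaking, for sums of convex scalar potentials whose influence functions have no Cantor part. For full column rank, finite potentials, and a positive measurement density, that condition is also necessary. This disproves a conjecture of Fessler, Erdoğan, and Wu and gives its correct form.**

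***Index Terms*—Bayesian methods, image reconstruction, nonconvex regularization, Sard's theorem, underdetermined systems.**

## I. Introduction

EDGE-PRESERVING image estimates are defined by an optimization problem, and their probability density functions (pdf's) are seldom known. Fessler, Erdoğan, and Wu [1] found the exact pdf for a linear model with Gaussian noise. Their theorem requires a system matrix of full column rank, a continuously differentiable energy function, and an objective function with only one stationary point. It therefore excludes undersampled measurements, total variation, nonnegativity constraints, and priors that make the posterior multimodal.

Later exact results have mostly concerned convex penalties. Zhou [2] and Zhou and Min [3] found joint densities of lasso and block lasso estimates with their subgradients, for designs in general position. Ewald and Schneider [4] described the distribution of the lasso itself. Tian Harris *et al.* [5] gave change-of-measure formulas, with curvature terms, for convex programs. Pötscher and Leeb [6] treated two nonconvex penalties for orthogonal designs. For smooth objective functions there are the older formulas of Skovgaard [7] and of Hillier and Armstrong [8], which involve the determinant of the full Hessian. The closely related derivative formula of Vaiter *et al.* [9] allows any rank, but assumes convexity and a positive definite restricted Hessian.

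This paper removes the rank, convexity, uniqueness, and nondegeneracy assumptions together, which to our knowledge has not been done before. Assuming that a minimizer exists, Theorem 1 gives the distribution on each sufficiently smooth constant-rank piece of a lower semicontinuous energy. For the usual priors these pieces carry all of the probability. The smoothness required grows with the number of unobserved directions, and Theorem 3 shows that our requirement is sharp on the Hölder scale when there are at least two such directions. Theorem 2 shows that sums of convex scalar potentials need much less smoothness, and it settles the conjecture at the end of [1, Sec. III].

Inverting the optimality conditions and integrating over the data that give the same estimate are ideas from [1]–[5] and [8]. The main new step is to identify the Jacobian at degenerate minimizers. For this we adapt methods developed for Sard's theorem [10]–[12].

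## II. Problem

The measurement $Y\in\mathbb R^m$ has a pdf $f(y|\tilde x)$, where $\tilde x\in\mathbb R^n$ is the true image. All probabilities are conditional on $\tilde x$. The estimate is a global minimizer of

$$\Phi_y(x)=\tfrac12\|y-Ax\|^2+R(x),\tag{1}$$

where $A$ is any $m\times n$ matrix. We write $F\triangleq A'A$. If $Y\sim N(A\tilde x,I)$, this is the MAP estimator for the prior $e^{-R}$. A general noise covariance $\Pi$ is handled by multiplying $Y$ and $A$ by $\Pi^{-1/2}$. For other $f$ it is a penalized least-squares estimator. Throughout we assume the following.

- A1) The energy $R:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous, $\operatorname{dom}R=\{R<\infty\}$ is nonempty, and $\Phi_y$ attains its minimum for almost every (a.e.) $y$.

The measurements for which $x$ is a global minimizer form the set

$$\mathcal Y(x)\triangleq\{y:\Phi_y(x)\le\Phi_y(w)\text{ for all }w\}.\tag{2}$$

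These inequalities are linear in $y$, so $\mathcal Y(x)$ is convex. For convex $R$ it equals $\{y:A'(y-Ax)\in\partial R(x)\}$. By A1, the set $\{(x,y):y\in\mathcal Y(x)\}$ is closed.

If $y\in\mathcal Y(x)$, then $Ax$ is a subgradient at $y$ of the convex function $\frac12\|y\|^2-\inf\Phi_y$. This function is finite a.e., hence finite everywhere and differentiable a.e. So for a.e. $y$, all minimizers have the same *fit* $U(y)=Ax$.

Let $\mathcal D\triangleq\{Ax:\mathcal Y(x)\neq\emptyset\}$. For $u\in\mathcal D$, the points with $Ax=u$ and $\mathcal Y(x)\ne\emptyset$ are exactly the minimizers of $R$ on $\{x:Ax=u\}$, and they all have the same set $\mathcal Y(x)$. Fix any Borel tie-breaking rule $\xi:\mathcal D\to\mathbb R^n$ that picks one of them, and define

$$\hat X=\xi(U(Y)).\tag{3}$$

Such rules exist by the measurable selection theorem, because $\{x:\mathcal Y(x)\neq\emptyset\}$ is $\sigma$-compact. We seek the distribution of $\hat X$.

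We write $D$ for the derivative matrix, and "null" means of Lebesgue measure zero. The measure $\mathcal H^r$ is $r$-dimensional Hausdorff measure, with $\mathcal H^0$ the counting measure. An empty determinant equals one. A function is $C^{j,\beta}$ if it is $C^j$ and its derivatives of order $j$ are locally Hölder continuous with exponent $\beta$.

## III. Solution

The main result is formula (9). Its proof would be short if the Hessian were nonsingular at every minimizer. With incomplete data, however, the Hessian can be singular with positive probability, even for a two-pixel image (Section V).

### A. The Basic Idea

Suppose that $x=(a,v)$ and $Ax=a$, so that $v$ is unobserved. The estimate of $a$ then uses the reduced energy $R_*(a)=\min_vR(a,v)$. Formally $Y=a+\nabla R_*(a)$, a transformation whose Jacobian is $\det(I+\nabla^2R_*)$.

At a unique nondegenerate minimizer, the implicit function theorem identifies $\nabla^2R_*$ as a Schur complement of $\nabla^2R$. At degenerate minimizers this reasoning fails, and the optimal $v$ can wander through a Cantor set as $a$ varies. We show that the Schur complement, formed with a pseudoinverse, is still correct for a.e. $a$ if $R$ is smooth enough. Corners, jumps, and constraints are handled by working on one smooth piece of $R$ at a time.

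### B. General Transformations

We use the following standard facts [13]. A Lipschitz function on a subset of Euclidean space has a Lipschitz extension, which is differentiable a.e. The gradient of a real Lipschitz function vanishes a.e. on the preimage of any null set. Finally, the *area formula* states that

$$\int_{\mathcal S}g(\Psi)\,|\det D\Psi|=\int g(y)\,\#\big(\mathcal S\cap\Psi^{-1}(y)\big)\,dy$$

for a locally Lipschitz map $\Psi$ between spaces of equal dimension, a Borel set $\mathcal S$, and a Borel function $g\ge0$.

*Lemma 1:* Let $\alpha$ be a $C^2$ embedding of an open set $\mathcal O\subseteq\mathbb R^r$ into $\mathbb R^m$, and define

$$G(a)=D\alpha(a)'D\alpha(a),\qquad\Lambda(a,y)=\nabla_a^2\,\tfrac12\|y-\alpha(a)\|^2 .$$

Let $\mathcal E\subseteq\mathcal O$ be a Borel set with $\alpha(\mathcal E)\subseteq\mathcal D$, and write $\mathcal Y_a=\mathcal Y(\xi(\alpha(a)))$. Suppose that a Lipschitz map $p:\mathbb R^r\to\mathbb R^r$ satisfies

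$$D\alpha(a)'(y-\alpha(a))=p(a),\qquad a\in\mathcal E,\ y\in\mathcal Y_a.\tag{4}$$

Then

$$P[U\in\alpha(\mathcal E)]=\int_{\mathcal E}\int_{\mathcal Y_a}\frac{|\det(\Lambda(a,y)+Dp(a))|}{\sqrt{\det G(a)}}\,f(y|\tilde x)\,d\mathcal H^{m-r}(y)\,da.\tag{5}$$

*Proof:* Both sides are countably additive in $\mathcal E$, so we may work locally. Choose a $C^1$ matrix $N(a)$ whose columns are an orthonormal basis of the orthogonal complement of the range of $D\alpha(a)$. Define the locally Lipschitz map

$$\Psi(a,\eta)=\alpha(a)+D\alpha(a)G(a)^{-1}p(a)+N(a)\eta .$$

For fixed $a$, it maps $\mathbb R^{m-r}$ isometrically onto the affine space of solutions $y$ of the equation in (4). Differentiating $D\alpha'(\Psi-\alpha)=p$ gives, wherever $Dp$ exists,

$$[D\alpha\ \ N]'\,D\Psi=\begin{bmatrix}\Lambda(a,\Psi)+Dp&0\\ *&I\end{bmatrix}.$$

Since $|\det[D\alpha\ \ N]|=\sqrt{\det G}$, the fraction in (5) is $|\det D\Psi|$.

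Let $\mathcal S=\{(a,\eta):a\in\mathcal E,\ \Psi(a,\eta)\in\mathcal Y_a\}$. A point $y$ with a unique fit has exactly one preimage in $\mathcal S$ if $U(y)\in\alpha(\mathcal E)$, and none otherwise. The area formula gives (5). □

The next lemma, proven in Appendix A, will identify $Dp$. It is a chain rule in which nothing is assumed about the regularity of the inner function.

*Lemma 2:* Let $k\ge1$ and $0\le\ell\le k$. Let $g(s,v)$ be a real function on an open set $\Omega\subseteq\mathbb R\times\mathbb R^\ell$, of class $C^1$ if $k=1$ and $C^{k-1,1}$ if $k\ge2$. Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz. Suppose that for each $s$ in a set $E\subseteq\mathbb R$ there is a point $(s,v(s))\in\Omega$ with

$$\phi(s)=g(s,v(s)),\qquad\nabla_vg(s,v(s))=0.$$

Then

$$\dot\phi(s)=(\partial_sg)(s,v(s))\quad\text{for a.e. }s\in E.\tag{6}$$

### C. General Case for the MAP Distribution

*Definition 1:* Let $\mathcal M\subseteq\operatorname{dom}R$ be an embedded $d$-dimensional manifold on whose tangent spaces $A$ has constant rank $r$, and put $\nu=d-r$. We call $\mathcal M$ *regular* if $\mathcal M$ and the restriction of $R$ to $\mathcal M$ are both of class $C^2$ when $\nu\le1$, and both of class $C^{\nu,1}$ when $\nu\ge2$.

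This definition places no condition on $R$ off $\mathcal M$.

For $x\in\mathcal M$ and $y\in\mathcal Y(x)$, choose a basis $T=[T_1\ T_2]$ of the tangent space at $x$ such that

$$AT_1\text{ has }r\text{ orthonormal columns},\qquad AT_2=0.\tag{7}$$

Let $H$ be the Hessian, in this basis, of the restriction of $\Phi_y$ to $\mathcal M$. It is well defined and positive semidefinite because $x$ is a minimizer. Partition $H$ like $T$, and define

$$J(x,y)\triangleq\det\big(H_{11}-H_{12}H_{22}^{+}H_{21}\big),\tag{8}$$

where "$+$" denotes the pseudoinverse. Equivalently, $J$ is the determinant, in an orthonormal basis, of the quadratic form $w\mapsto\min\{e'He:ATe=w\}$ on the range of $AT$. Hence $J$ does not depend on the choice of $T$.

*Theorem 1:* Assume A1, and let $\mathcal M$ be a regular manifold on which $A$ has rank $r$. For every Borel tie-breaking rule $\xi$ and every Borel set $\mathcal B\subseteq\mathcal M$,

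$$\boxed{P[\hat X\in\mathcal B]=\int_{\xi^{-1}(\mathcal B)}\int_{\mathcal Y(\xi(u))}J(\xi(u),y)\,f(y|\tilde x)\,d\mathcal H^{m-r}(y)\,d\mathcal H^r(u).}\tag{9}$$

Thus the inner integral is the pdf of $\hat X$ on $\mathcal M$, when a set of estimates is measured by the $r$-dimensional area of its fits.

*Proof:* By the rank theorem, $\mathcal M$ is covered by countably many charts $\chi:\mathcal O\times\mathcal O_v\to\mathcal M$, as smooth as $\mathcal M$, such that

$$A\chi(a,v)=\alpha(a).$$

Here $\mathcal O\subseteq\mathbb R^r$ and $\mathcal O_v\subseteq\mathbb R^\nu$ are open balls and $\alpha$ is an embedding. Put $\rho=R\circ\chi$. By countable additivity, we may assume that $\mathcal B$ lies in one chart, on which $\alpha$, $\rho$, and their first two derivatives are bounded.

Write $\xi^{-1}(\mathcal B)=\alpha(\mathcal E)$. For $a\in\mathcal E$, define $v(a)$ and $p(a)$ by

$$\xi(\alpha(a))=\chi(a,v(a)),\qquad p(a)=\nabla_a\rho(a,v(a)).$$

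If $y\in\mathcal Y_a$, then $(a,v(a))$ minimizes $\frac12\|y-\alpha\|^2+\rho$ over the chart. Consequently (4) holds, $\nabla_v\rho(a,v(a))=0$, and

$$\begin{bmatrix}\Lambda(a,y)+\rho_{aa}&\rho_{av}\\ \rho_{va}&\rho_{vv}\end{bmatrix}\succeq0.\tag{10}$$

In particular,

$$\rho_{vv}\succeq0,\qquad\ker\rho_{vv}\subseteq\ker\rho_{av}\qquad\text{at }(a,v(a)).\tag{11}$$

*Step 1: $p$ is Lipschitz on each of countably many pieces.* We use the familiar device of touching a function by paraboloids from both sides (cf. [14, Ch. 3]). After splitting $\mathcal E$ into countably many Borel sets, we may assume that every $\mathcal Y_a$ meets one fixed bounded set. We may also assume that $\mathcal E$ lies in a ball whose concentric triple lies in $\mathcal O$.

Let $\rho_*(b)=\inf_{v\in\mathcal O_v}\rho(b,v)$. For $a\in\mathcal E$, $y\in\mathcal Y_a$, and $b\in\mathcal O$, minimality gives $\rho_*(a)=\rho(a,v(a))$ and

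$$\rho_*(a)+\tfrac12\|y-\alpha(a)\|^2-\tfrac12\|y-\alpha(b)\|^2\le\rho_*(b)\le\rho(b,v(a)).$$

At $b=a$, both bounds have value $\rho_*(a)$ and gradient $p(a)$. Taking $y$ in the fixed bounded set, we obtain a constant $c$ such that the remainder

$$\Delta(a,b)\triangleq\rho_*(b)-\rho_*(a)-p(a)'(b-a)$$

satisfies $|\Delta(a,b)|\le c\|b-a\|^2$. For $a,\bar a\in\mathcal E$ and any $e$ with $\|e\|=\|\bar a-a\|$,

$$(p(\bar a)-p(a))'e=\Delta(a,\bar a+e)-\Delta(\bar a,\bar a+e)-\Delta(a,\bar a)\le6c\|\bar a-a\|^2 .$$

So $p$ is Lipschitz on $\mathcal E$. Extend it to $\mathbb R^r$. Lemma 1 now applies.

*Step 2: $Dp$ is a Schur complement.* We claim that for a.e. $a\in\mathcal E$,

$$Dp(a)=S(a)\triangleq\big(\rho_{aa}-\rho_{av}\rho_{vv}^+\rho_{va}\big)(a,v(a)).\tag{12}$$

By (11), $b'S(a)b$ is the minimum over $e$ of the quadratic form $\nabla^2\rho$ evaluated at the vector $(b,e)$.

Consider the points $(a,v(a))$ at which $\rho_{vv}$ has a given rank $j$. At each of them, some principal $j\times j$ submatrix of $\rho_{vv}$ is nonsingular. Split $v=(v_1,v_2)$ so that this submatrix is $\rho_{v_1v_1}$. Near that point, the solutions of $\nabla_{v_1}\rho=0$ form a graph $v_1=\theta(a,v_2)$, where $\theta$ is as smooth as $\nabla\rho$. Countably many such neighborhoods cover the points considered. In each, define

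$$g(a,v_2)=\nabla_a\rho\big(a,\theta(a,v_2),v_2\big).$$

The components of $g$ have the smoothness required in Lemma 2 with $k=\max(1,\nu)$, and $\dim v_2\le k$.

At the points considered, $p(a)=g(a,v_2(a))$. Since $\rho_{vv}$ has rank $j$ there, its kernel equals the kernel of its $j$ rows indexed by $v_1$. That kernel is spanned by the columns of

$$V=\begin{bmatrix}D_{v_2}\theta\\ I\end{bmatrix}.$$

Hence $D_{v_2}g=\rho_{av}V=0$ by (11). Moreover,

$$D_ag=\rho_{aa}-\rho_{av_1}\rho_{v_1v_1}^{-1}\rho_{v_1a}=S(a).$$

For the last equality, note that adding a vector of $\ker\rho_{vv}$ to $e$ leaves the quadratic form unchanged. The minimum defining $S(a)$ can therefore be taken over $e=(e_1,0)$.

Apply Lemma 2 to each component of $g$, along each line parallel to the $i$th coordinate axis. The Borel set of $a\in\mathcal E$ at which $Dp$ exists but its $i$th column differs from that of $S$ then meets every such line in a null set. Fubini's theorem gives (12).

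*Step 3: Substitution.* Minimizing the form (10) over its second argument gives the matrix $\Lambda+S$. This represents the quadratic form described after (8) in the basis $D\alpha$, so

$$J=\det(\Lambda+S)/\det G\ge0.$$

Substituting (12) into (5) and using $d\mathcal H^r(u)=\sqrt{\det G}\,da$ yields (9). □

As a check, let $R$ be a quadratic form, let $\mathcal M=\mathbb R^n$, and suppose $H\succ0$. Write $U=AT_1a$ and $z=(AT_1)'y$. The normal equations give $z=(H_{11}-H_{12}H_{22}^{-1}H_{21})a$, so (9) is the usual linear change of variables.

### D. Practical Special Cases

Theorem 1 treats one manifold at a time. For common priors, countably many regular manifolds account for the whole distribution.

*Corollary 1:* Assume A1. Suppose that $\operatorname{dom}R$ is a countable union of embedded real-analytic manifolds, on each of which $R$ is $C^\infty$. Then, for every $A$, the set $\operatorname{dom}R$ has a countable Borel partition into subsets of regular manifolds. Summing (9) over this partition gives the entire distribution of $\hat X$.

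*Proof:* It suffices to cover each analytic manifold by countably many regular ones. We use induction on the dimension, the zero-dimensional case being trivial. Work in a connected analytic chart $\chi$, and let $r$ be the largest rank of $A\,D\chi$. The set where the rank equals $r$ is open in the chart and is regular.

The remaining points are zeros of an $r\times r$ minor $h$ that is analytic and not identically zero. At each zero, some partial derivative $\partial^\gamma h$, possibly $h$ itself, vanishes while its gradient does not. The countably many analytic hypersurfaces $\{\partial^\gamma h=0,\ \nabla\partial^\gamma h\neq0\}$ thus cover the remaining points, and the induction hypothesis applies to them. □

Subject to A1, Corollary 1 covers finite sums of terms $\psi_k(c_k'x)$ and $\psi_k(\|C_kx\|)$, where each $\psi_k$ is $C^\infty$ or identically $+\infty$ on each interval between finitely many breakpoints. Indeed, counting zero as a breakpoint, the resulting regions are semialgebraic, and every semialgebraic set is a finite union of analytic manifolds [15, Sec. 2.9]. Examples include isotropic and anisotropic total variation, $|t|^p$ for every $p>0$, the Huber, truncated quadratic, and Potts potentials, and nonnegativity constraints. Rank and nuclear norm penalties are covered as well, because they are smooth on the manifolds of matrices of fixed rank.

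For Gaussian noise and flat pieces, the inner integral in (9) simplifies.

*Corollary 2:* In Theorem 1, let $Y\sim N(A\tilde x,I)$, and let $\mathcal M$ be relatively open in an affine subspace with basis $T$. Let $\nabla_TR(x)$ be the gradient of $e\mapsto R(x+Te)$ at zero, and put $q=T'F(x-\tilde x)+\nabla_TR(x)$. Then $J$ does not depend on $y$, and the inner integral in (9) at $x=\xi(u)$ equals

$$\frac{J(x)\,\omega(x)}{(2\pi)^{r/2}}\exp\big(-\tfrac12q'(T'FT)^+q\big).\tag{13}$$

Here $\omega(x)$ is the Gaussian conditional probability of $\mathcal Y(x)$ given $T'A'(Y-A\tilde x)=q$. If in addition $\mathcal M$ is open in $\mathbb R^n$ and $A$ has full column rank, then $\hat X$ has on $\mathcal M$ the ordinary pdf

$$\mathbf 1\{\mathcal Y(x)\ne\emptyset\}\,\frac{\det(F+\nabla^2R(x))}{\sqrt{\det(2\pi F)}}\exp\big(-\tfrac12q'F^{-1}q\big),\qquad q=F(x-\tilde x)+\nabla R(x).\tag{14}$$

*Proof:* On an affine subspace, the Hessian of $\Phi_y$ does not involve $y$. Stationarity places $\mathcal Y(x)$ in the affine space $\{y:T'A'(y-A\tilde x)=q\}$. This space has dimension $m-r$, and its squared distance from $A\tilde x$ is $q'(T'FT)^+q$. That gives (13).

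Minimizers depend on $y$ only through $A'y$. So if $\mathcal M$ is open, a nonempty $\mathcal Y(x)$ is the whole affine space, and $\omega=1$. For full column rank, $J=\det(F+\nabla^2R)/\det F$ and $d\mathcal H^n(u)=\sqrt{\det F}\,dx$. □

Under the hypotheses of [1, Th. 2], every stationary point is a global minimizer, so the indicator in (14) equals one. Also, $\hat X$ lies almost surely in the open set on which $R$ is $C^2$. That theorem is therefore a special case of Corollary 2.

We next consider potentials that need not be twice differentiable throughout any interval. Let

$$R(x)=\sum_{k=1}^K\psi_k(c_k'x),\qquad c_k\ne0,\tag{15}$$

where each $\psi_k:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous. In the interior of its domain, the right derivative $\dot\psi_k$ (the influence function) is nondecreasing. Its Stieltjes measure $\mu_k$ is the sum of an absolutely continuous part, atoms, and a singular continuous part, called the *Cantor part*. Let $\ddot\psi_k$ be the derivative of $\dot\psi_k$ where that exists and is finite, and zero elsewhere.

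A *knot* of $\psi_k$ is a point of its domain that is an endpoint or a point of nondifferentiability. For $x\in\operatorname{dom}R$, let $\mathcal I$ be the set of $k$ for which $c_k'x$ is a knot. A *cell* consists of all $x\in\operatorname{dom}R$ that have the same $\mathcal I$ and the same values of $c_k'x$ for $k\in\mathcal I$. There are countably many cells, and they partition $\operatorname{dom}R$.

Each cell lies in the affine subspace $\mathcal L$ obtained by fixing those values. Choose a basis $T$ for the directions of $\mathcal L$ as in (7), so that $r=\operatorname{rank}AT$. Define $J$ by (8) with

$$H=T'\Big(F+\sum_{k\notin\mathcal I}\ddot\psi_k(c_k'x)\,c_kc_k'\Big)T.\tag{16}$$

The following theorem is proven in Appendix B.

*Theorem 2:* Assume A1 and (15), and let $\xi$ select the minimizer of least norm.

a) If no $\mu_k$ has a Cantor part, then for every $A$, formula (9) with (16) holds for every Borel subset of every cell.

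b) Suppose that $A$ has full column rank, the $\psi_k$ are finite, and $f(\cdot|\tilde x)>0$. If some $\mu_k$ has a Cantor part, then the conclusion of a) fails for this $A$. Moreover, $\hat X$ has a pdf on $\mathbb R^n$ if and only if every $\dot\psi_k$ is locally absolutely continuous. For Gaussian noise, that pdf is (14) with the indicator equal to one.

It was conjectured in [1] that (14) holds whenever the potentials are convex, continuously differentiable, and twice differentiable a.e. The potential whose influence function is $t$ plus the Cantor function has these properties, yet by b) its estimator has no pdf. The Lipschitz conditions of [1, Corollaries 1 and 2] can be dropped, but local absolute continuity must take their place.

## IV. Sharpness of the Smoothness Condition

Formula (9) involves only two derivatives of $R$, so one might expect $C^2$ to suffice for every $A$. It does not. The construction below is in the spirit of Whitney's function that is nonconstant on a connected set of critical points [16].

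*Theorem 3:* Let $A$ have rank $r\ge1$ and nullity $\nu\ge2$, let $f(\cdot|\tilde x)>0$, and let $0<\beta<1$. There are a nonnegative coercive $R\in C^{\nu,\beta}(\mathbb R^n)$ and a closed set $\mathcal B$ with the following property. For $\mathcal M=\mathbb R^n$ and every tie-breaking rule, $P[\hat X\in\mathcal B]>0$ and the right side of (9) equals $\frac32P[\hat X\in\mathcal B]$.

*Proof:* Put $\tau=\nu-1+\beta\in(1,\nu)$ and $\lambda=2^{-\nu/\tau}<\frac12$. Fix a bijection $\iota:\{0,1\}^\nu\to\{0,\dots,2^\nu-1\}$. Let $\mathcal Z\subset\mathbb R\times\mathbb R^\nu$ be the compact set of points

$$(s,v)=\Big(\sum_{j\ge1}2^{-\nu j}\iota(\epsilon_j),\ \sum_{j\ge1}\lambda^j\epsilon_j\Big),\qquad\epsilon_j\in\{0,1\}^\nu .$$

Its first coordinates fill $[0,1]$. If two digit sequences first differ at index $j$, then

$$|s-\bar s|\le2^\nu\lambda^{\tau j},\qquad\|v-\bar v\|\ge\lambda^j\,\frac{1-2\lambda}{1-\lambda}.$$

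Hence there is a constant $c$ such that

$$|s-\bar s|\le c\|v-\bar v\|^\tau\quad\text{on }\mathcal Z.\tag{17}$$

Attach to each $(\bar s,\bar v)\in\mathcal Z$ the polynomial $\frac12(s-\bar s)^2$. We use Whitney's extension theorem [17, Ch. VI, Th. 4]. It provides a $C^{\nu,\beta}$ function having prescribed Taylor polynomials of degree $\nu$ on a compact set, under one condition. For $0\le i\le\nu$, the derivatives of order $i$ of the polynomials attached to two points at distance $\delta$ must differ at those points by $O(\delta^{\nu+\beta-i})$, uniformly.

Here the differences have size $\frac12|s-\bar s|^2$ for $i=0$, at most $|s-\bar s|$ for $i=1$, and zero for $i\ge2$. Since $\nu+\beta=\tau+1\le2\tau$, (17) verifies the condition. Off $\mathcal Z$, the extension $\rho_0$ constructed in [17] is a combination of the given polynomials with nonnegative weights, so $\rho_0\ge0$.

Choose a coercive $C^\infty$ function $\zeta\ge0$ whose zero set is $\mathcal Z$, and put $\rho=\rho_0+\zeta^2$. Then $\rho\ge0$ vanishes exactly on $\mathcal Z$, where $\nabla\rho=0$ and $\nabla^2\rho=\operatorname{diag}(1,0,\dots,0)$.

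Write $x=T_1a+T_2v$ as in (7), put $z=(AT_1)'y$, and define

$$R(x)=\tfrac12\|a\|^2+\rho(a_1,v),\qquad\mathcal B=\{x:(a_1,v)\in\mathcal Z\}.$$

Apart from a term independent of $x$, $\Phi_y=\frac12\|z-a\|^2+\frac12\|a\|^2+\rho$. It follows that $\mathcal Y(x)=\{y:z=2a\}$ for $x\in\mathcal B$, and that $\xi^{-1}(\mathcal B)=\{AT_1a:0\le a_1\le1\}$. If $f_Z$ is the pdf of $(AT_1)'Y$, then

$$P[\hat X\in\mathcal B]=\int_{0\le a_1\le1}2^rf_Z(2a)\,da>0 .$$

On $\mathcal B$, however, $H_{11}=\operatorname{diag}(3,2,\dots,2)$ and the other blocks vanish. So (9) gives the same integral with $3\cdot2^{r-1}$ in place of $2^r$. □

The construction also explains why (9) measures estimates through their fits. Take $r=1$ and $\rho=\zeta^2$, so that $R$ is $C^\infty$. Then $\hat X\in\mathcal B$ with positive probability. Yet by (17), with $\tau>1$, every subset of $\mathcal B$ of finite length has a null set of fits, and so has probability zero. Densities on curves in image space cannot describe this estimator.

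## V. Simple 2-D Example

Consider two pixels, only the first of which is measured:

$$A=[1\ \ 0],\qquad R(x)=\tfrac34\,\mathbf 1\{x_1\ne x_2\}+\tfrac14x_2^4 .$$

The first term is a Potts penalty for an edge. The line $\mathcal M_1=\{x_1=x_2\}$ and its complement $\mathcal M_2$ are regular, each with $r=1$.

On $\mathcal M_1$, the best point is $(u,u)$ with $y=u+u^3$. Its cost is $u^6/2+u^4/4$, and $J=1+3u^2$. On $\mathcal M_2$, the infimum is $3/4$, attained at $(y,0)$ when $y\ne0$. There $H=\operatorname{diag}(1,0)$ is singular, but $J=1$.

Comparing costs gives $\mathcal D=\{|u|\le1\}\cup\{|u|\ge2\}$. By (9), the pdf of $\hat X_1$ is

$$\begin{cases}(1+3u^2)\,f(u+u^3|\tilde x),&|u|<1\quad(\text{where }\hat X_2=\hat X_1),\\ 0,&1<|u|<2,\\ f(u|\tilde x),&|u|>2\quad(\text{where }\hat X_2=0).\end{cases}$$

The two nonzero branches have masses $P[|Y|<2]$ and $P[|Y|>2]$, which sum to one. The gap between them is caused by nonconvexity. Whenever the estimate contains an edge, the Hessian determinant is zero, so a formula proportional to that determinant would miss all such estimates.

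## VI. Conclusion

Formula (9) gives the exact distribution of penalized least-squares estimators on every regular manifold, for any system matrix and any measurement density. It gives the whole distribution for the piecewise smooth energies of Corollary 1 and for the convex energies of Theorem 2a). Theorems 2b) and 3 show that the smoothness conditions in these results cannot simply be omitted.

The main limitation is computational. For nonconvex priors, the Jacobian is explicit, but the domains of integration are defined by global optimality in (2) and may be hard to evaluate. The results also concern global minimizers only, whereas an iterative algorithm may return a local one.

## Appendix A: Proof of Lemma 2

We first prove a version of Morse's decomposition [10] that preserves the parameter $s$. Moreira [12] gives a decomposition of this kind.

*Lemma 3:* Let $j,\ell\ge0$, and let $Z$ be any subset of an open set $\Omega\subseteq\mathbb R\times\mathbb R^\ell$. There are countably many $C^1$ maps $\Gamma_i(s,w)=(s,\gamma_i(s,w))$ from open subsets of $\mathbb R\times\mathbb R^{\ell_i}$ into $\Omega$, with $\ell_i\le\ell$, and sets $Z_i$ with $Z=\bigcup_i\Gamma_i(Z_i)$, that have the following property. If $h\in C^{j,1}(\Omega)$ vanishes on $Z$ and $(s,w)\in Z_i$, then

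$$h(\Gamma_i(s,\bar w))=O(\|\bar w-w\|^{j+1})\quad\text{as }\bar w\to w.$$

*Proof:* We use induction on $j+\ell$. If $j=0$ or $\ell=0$, take the identity map. Otherwise, let $Z^0$ consist of the points of $Z$ at which $\nabla_vh=0$ for every $h\in C^{j,1}(\Omega)$ that vanishes on $Z$.

Apply the case $(j-1,\ell)$ to $Z^0$. The components of $\nabla_vh$ are $C^{j-1,1}$ and vanish on $Z^0$, so $\nabla_w(h\circ\Gamma_i)(s,\bar w)=O(\|\bar w-w\|^j)$. Integrating along the segment from $w$ to $\bar w$ gives the required bound.

Near any point of $Z\setminus Z^0$, the implicit function theorem places $Z$ in the image of a $C^{j,1}$ map $\Gamma(s,w)=(s,\gamma(s,w))$ with $w\in\mathbb R^{\ell-1}$. Countably many such images cover $Z\setminus Z^0$. The functions $h\circ\Gamma$ are $C^{j,1}$ and vanish on $\Gamma^{-1}(Z)$. Apply the case $(j,\ell-1)$ to that set, and compose the resulting maps with $\Gamma$. □

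Now let $Z=\{(s,v(s)):s\in E\}$. If $k\ge2$, apply Lemma 3 with $j=k-2$, taking for $h$ the components of $\nabla_vg$. If $k=1$, use the identity as the only map.

It suffices to treat one map $\Gamma_i$. So we may assume that for each $s\in E$ we have chosen $(s,w(s))\in Z_i$ with image $(s,v(s))$. Put $\hat g=g\circ\Gamma_i$. Since $\nabla_vg=0$ on $Z$, we have $\partial_s\hat g(s,w(s))=\partial_sg(s,v(s))$. Also

$$\hat g(s,\bar w)-\hat g(s,w(s))=O(\|\bar w-w(s)\|^k).\tag{18}$$

For $k\ge2$ this follows by integration along a segment. For $k=1$ it follows from differentiability, with $o$ in place of $O$.

Let $E^*$ be the set of $s\in E$ at which $\dot\phi(s)$ exists but differs from $\partial_sg(s,v(s))$. We must show that $E^*$ is null. Fix $s\in E^*$, and let $\bar s\in E$ be such that $(\bar s,w(\bar s))$ tends to $(s,w(s))$. Continuity of $\partial_s\hat g$ and (18) give

$$\phi(\bar s)-\phi(s)=\big(\partial_sg(s,v(s))+o(1)\big)(\bar s-s)+O(\|w(\bar s)-w(s)\|^k).$$

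The left side is $(\dot\phi(s)+o(1))(\bar s-s)$, and the two slopes differ. Therefore

$$|\bar s-s|=O(\|w(\bar s)-w(s)\|^k),\tag{19}$$

again with $o$ if $k=1$.

For each integer $N$, take the $s\in E^*$ for which (19) holds with constant $N$ whenever the two graph points are within distance $1/N$. Split the graph of $w$ over this set into countably many pieces of diameter below $1/N$. On each piece $w$ is one-to-one. Its inverse $\sigma$ is defined on a bounded set $W\subseteq\mathbb R^{\ell_i}\subseteq\mathbb R^k$ and satisfies

$$|\sigma(\bar w)-\sigma(w)|\le N\|\bar w-w\|^k,\qquad w,\bar w\in W.\tag{20}$$

It remains to show that $\sigma(W)$ is null. Let $W_0$ be the set of $w\in W$ at which $|\sigma(\bar w)-\sigma(w)|=o(\|\bar w-w\|^k)$.

Given $\varepsilon>0$, let $W_{\varepsilon,M}$ be the set of $w\in W$ such that $|\sigma(\bar w)-\sigma(w)|\le\varepsilon\|\bar w-w\|^k$ for all $\bar w\in W$ within distance $1/M$. We can cover $W$ by at most $cM^k$ sets of diameter at most $1/M$, with $c$ independent of the integer $M$. Hence $\sigma(W_{\varepsilon,M})$ has outer measure at most $c\varepsilon$. These sets increase with $M$, and their union contains $\sigma(W_0)$. Outer measure is continuous along increasing unions, so $\sigma(W_0)$ is null.

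If $k=1$, then $W_0=W$ by (19) and the continuity of $\sigma$, and we are done.

For $k\ge2$ we use a density argument, as in Bates [11]. Let $w\in W$ be a density point in $\mathbb R^k$ of the closure of $W$, and fix an integer $M$. Divide the segment from $w$ to $\bar w\in W$ into $M$ equal parts. If $\bar w$ is close enough to $w$, each division point is within $\|\bar w-w\|/M$ of a point of $W$. Applying (20) along the resulting chain gives

$$|\sigma(\bar w)-\sigma(w)|\le3^kNM^{1-k}\|\bar w-w\|^k .$$

Since $M$ is arbitrary, $w\in W_0$. Thus $W\setminus W_0$ is null in $\mathbb R^k$. Covering it by cubes of small total volume and using (20) shows that its image is null too. □

## Appendix B: Proof of Theorem 2

Say that a vector *conforms* to $\delta$ if each of its nonzero components has the same strict sign as the corresponding component of $\delta$. The vectors conforming to $\delta$ form a closed cone, and only finitely many such cones occur. By compactness, if the kernel of a matrix $B$ meets a closed cone only at zero, then $\|e\|\le c\|Be\|$ on that cone.

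*Part a), Step 1: $\xi$ is Lipschitz.* The argument is an exchange of the kind used for proximity bounds in separable convex optimization [18]. Let $C$ have rows $c_k'$. Let $x=\xi(u)$, $\bar x=\xi(\bar u)$, and $\delta=\bar x-x$. Suppose that $e\ne0$ conforms to $\delta$, that $Ce$ conforms to $C\delta$, and that $Ae=0$.

For small $\varepsilon>0$, the numbers $c_k'(x+\varepsilon e)$ and $c_k'(\bar x-\varepsilon e)$ lie between $c_k'x$ and $c_k'\bar x$ and have the same sum as those two numbers. Convexity gives

$$R(x+\varepsilon e)+R(\bar x-\varepsilon e)\le R(x)+R(\bar x).$$

So both new points minimize $R$ subject to their respective fits. But $e'\delta>0$, so for small $\varepsilon$ the sum of their squared norms is less than $\|x\|^2+\|\bar x\|^2$. This contradicts the choice of $\xi$. No such $e$ exists, and hence $\|\delta\|\le c\|A\delta\|$, with one constant for all the cones.

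*Step 2: A Lipschitz parametrization.* Let $\mathcal B$ be a Borel subset of a cell. Write points of $\mathcal L$ as $x_0+T_1a+T_2v$, and put $\alpha(a)=Ax_0+AT_1a$. Write $\xi^{-1}(\mathcal B)=\alpha(\mathcal E)$. If $r=0$, then $\mathcal E$ has at most one point and (9) is immediate, so let $r\ge1$. For $a\in\mathcal E$ and $k\notin\mathcal I$, define

$$x(a)=\xi(\alpha(a))=x_0+T_1a+T_2v(a),\qquad t_k=c_k'x(a),\qquad b_k=\dot\psi_k(t_k).$$

The restriction of $R$ to $\mathcal L$ is finite near $x(a)$ and differentiable at $x(a)$. Stationarity therefore shows that, for every $y\in\mathcal Y(x(a))$, the vector $z=(AT_1)'(y-Ax_0)$ satisfies

$$\sum_{k\notin\mathcal I}b_kT'c_k=\begin{bmatrix}z-a\\0\end{bmatrix}.\tag{21}$$

In particular, $z$ is a Borel function of $a$.

Let $\Delta$ denote the difference between values at two points of $\mathcal E$. By monotonicity, $\Delta b$ conforms to $\Delta t$. Thus (21) gives

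$$(\Delta z-\Delta a)'\Delta a=\sum_{k\notin\mathcal I}\Delta b_k\,\Delta t_k\ge0,$$

and so $\|\Delta a\|\le\|\Delta z\|$.

Next, suppose that $e$ conforms to $\Delta b$ and $\sum_ke_kT'c_k=0$. Since $\Delta x$ is in the range of $T$, we get $\sum_ke_k\Delta t_k=0$. Each nonzero $e_k$ would contribute a positive term, so $e=0$. The cone bound and (21) now give $\|\Delta b\|\le c\|\Delta z-\Delta a\|$.

Consequently $z$ maps $\mathcal E$ one-to-one onto a Borel set $\mathcal E_z$. With Step 1, it follows that $a$, $v$, $t$, and $b$ are Lipschitz functions of $z\in\mathcal E_z$. Extend them to $\mathbb R^r$. Linear identities among them on $\mathcal E_z$ may be differentiated a.e. on $\mathcal E_z$.

*Step 3: The Jacobian.* We claim that

$$Db_k=\ddot\psi_k(t_k)\,Dt_k\quad\text{a.e. on }\mathcal E_z.\tag{22}$$

We argue as in the chain rule of Serrin and Varberg [19]. Let $\mathcal N_k$ be the null set of nonknots at which $\dot\psi_k$ has no finite derivative. Where $t_k\notin\mathcal N_k$, the ordinary chain rule gives (22) at every density point of $\mathcal E_z$ at which $t_k$ and $b_k$ are differentiable.

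The set $\mathcal N_k$ contains no atom of $\mu_k$, and $\mu_k$ has no Cantor part, so $\mu_k(\mathcal N_k)=0$. The image of an open interval under $\dot\psi_k$ has diameter at most the $\mu_k$-measure of that interval. Hence $\dot\psi_k(\mathcal N_k)$ is null. Where $t_k\in\mathcal N_k$, both $t_k$ and $b_k$ thus take values in null sets, and both gradients vanish a.e. This proves (22).

Since $T'FT=\operatorname{diag}(I,0)$, differentiating (21) gives

$$H\begin{bmatrix}Da\\Dv\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.$$

As $H\succeq0$, we have $H_{12}=H_{12}H_{22}^+H_{22}$. Eliminating $Dv$ yields $(H_{11}-H_{12}H_{22}^+H_{21})Da=I$. So $J\,|\det Da|=1$ a.e. on $\mathcal E_z$.

Let $W(a)=\int_{\mathcal Y(x(a))}f(y|\tilde x)\,d\mathcal H^{m-r}(y)$. The sets $\mathcal Y(x(a))$ lie in distinct parallel affine spaces, indexed by the orthonormal coordinates $z$. Fubini's theorem and the area formula for $z\mapsto a(z)$ give

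$$P[\hat X\in\mathcal B]=\int_{\mathcal E_z}W(a(z))\,dz=\int_{\mathcal E}W(a)\,J(x(a))\,da,$$

which is (9).

*Part b).* We first show that, for any Borel set $\mathcal N$,

$$\mu_k(\mathcal N)>0\quad\text{implies}\quad P[c_k'\hat X\in\mathcal N]>0.\tag{23}$$

The vector $A'Y$ has a positive pdf on $\mathbb R^n$. Write its value as $z_0+sc_k$, with $z_0\perp c_k$. Then $c_k'\hat X$ is the unique minimizer of $g(t)+\psi_k(t)-st$, where

$$g(t)=\min\Big\{\tfrac12x'Fx-z_0'x+\sum_{i\ne k}\psi_i(c_i'x):c_k'x=t\Big\}$$

is finite and convex. Thus $c_k'\hat X\in\mathcal N$ exactly when $s\in\partial(g+\psi_k)(\mathcal N)$. The Lebesgue measure of this set of $s$ is the Stieltjes measure that $\dot g+\dot\psi_k$ assigns to $\mathcal N$, which is at least $\mu_k(\mathcal N)$. Integrating over $z_0$ proves (23).

If $\mu_k$ has a Cantor part, choose a null Borel set $\mathcal N$ that contains no atoms and has $\mu_k(\mathcal N)>0$. Delete from it the countably many values that $c_k'x$ takes on those subspaces $\mathcal L$ where it is constant. Then $\{x:c_k'x\in\mathcal N\}$ meets every $\mathcal L$ in a set that is null in $\mathcal L$. Since $A$ is one-to-one, the right side of (9) assigns this set zero mass in every cell. By (23) its probability is positive, so (9) fails in some cell.

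Finally, if some $\dot\psi_k$ is not locally absolutely continuous, then $\mu_k$ charges a null set. By (23), $\hat X$ charges a null subset of $\mathbb R^n$ and has no pdf. If every $\dot\psi_k$ is locally absolutely continuous, then $\mathbb R^n$ is the only cell and part a) gives a pdf. For Gaussian noise, the computation in Corollary 2 reduces it to (14). The indicator equals one because $A'$ is onto and stationary points of a convex function are global minimizers. □
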